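# RANDOM-MASK TRAINING SUFFICES FOR POLYLOGARITHMIC-DEPTH SAMPLING OF LOCALLY DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the standard masked-prediction loss certify a fast parallel sampler? Random-order decoding evaluates a model on its training masks, but can need linearly many rounds on a Markov chain. Planned schedules are exponentially faster, but visit masks that the loss barely controls. We construct a schedule that keeps dependent positions in different batches while every intermediate mask has exactly the law of an independent random mask. For every first-order Markov chain of length $N$ and arbitrary heads with total excess loss $D$, it achieves output KL at most $(1+\delta)D+\varepsilon$ in $O(\log^2N)$ rounds, for fixed $\delta,\varepsilon$. It needs neither coherence nor retraining. The guarantee extends to mixing sequences and sparse dependency graphs. Conversely, some Markov chains require $\Omega(\log^2N/\log\log N)$ rounds, independent noisy pairs require $2\log_2\log N\pm O(1)$, and some targets with exact two-round samplers require $\Omega(N/\log N)$. These lower bounds hold at polynomially small loss against fully informed, randomized, adaptive policies. For a general target, we characterize the critical loss budget by a coverage ratio defined through exact heads alone.

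## 1 INTRODUCTION

A masked diffusion model learns to predict missing coordinates under independent random masks (Shi et al., 2024; Sahoo et al., 2024). Its total excess loss $D$ bounds the KL error of the sampler that reveals one coordinate at a time in random order (Uria et al., 2014). Revealing random batches saves rounds but sometimes draws dependent neighbors together. Even on locally dependent targets, this can force $\Omega(N)$ rounds (Feng et al., 2025; Sheriff, 2026).

Bisection and dilated schedules avoid such collisions and need only $O(\log N)$ rounds with exact heads (Luxembourg et al., 2025; Bansal et al., 2026; Wen et al., 2026; Sheriff, 2026). Their masks, however, have exponentially small training weight. Existing guarantees therefore assume accuracy on the visited masks or train under the schedule's own weighting.

Anonymous (2026) asked how much training loss a shallow sampler can tolerate, and found the sharp threshold for noisy pairs. That result assumes *coherent* heads, meaning conditionals of a single joint law, with exchangeable errors. It leaves incoherent heads and richer targets open. Since training does not enforce coherence, we ask:

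> Does the ordinary random-mask loss, with no other assumption on the heads, guarantee accurate generation in few rounds?

### 1.1 OUR RESULTS

The answer is yes for locally dependent targets. Prediction error depends on how often each mask is used to predict each position. Factorization error depends on which positions share a batch. We control both by changing how consecutive masks are coupled while preserving the law of each mask.

**Main result (informal; Theorem 3 and Corollary 4).** Fix $\delta,\varepsilon>0$. One randomized schedule with $O(\log^2N)$ rounds satisfies

$$\mathrm{KL}(P\|Q)\le(1+\delta)D+\varepsilon \tag{1}$$

for every first-order Markov chain $P$ over an alphabet of polynomial size and every collection of heads. The schedule depends on neither, and makes one model call per round.

Up to $\delta$ and $\varepsilon$, this is the guarantee of the $N$-round serial sampler. It holds at every loss level. The table gives the other cases and the converses, with $\tau$ denoting a correlation length.

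| Target | Rounds with exact heads | Rounds given only the loss |
|---|---|---|
| Markov chain | $O(\log N)$ | $O(\log^2N)$; worst case $\Omega(\log^2N/\log\log N)$ |
| Mixing sequence | $O(\tau\log N)$ | $O(\tau\log N+\log^2N)$ |
| Noisy pairs | $2$ | $2\log_2\log N\pm O(1)$ at polynomially small loss |
| Worst two-round target | $2$ | $\Omega(N/\log N)$ at polynomially small loss |

**Arbitrary targets.** Theorem 8 shows that staying near the training distribution is necessary in general. The critical budget is the reciprocal of a coverage ratio, up to accuracy-dependent constants and a factor of two in accuracy.

## 2 Model: training weights and execution depth

Logarithms are natural unless marked. The target $P$ is a law on $\Sigma^N$, where $2\le|\Sigma|<\infty$. We identify a mask with its visible set $S$ and write $\mu_t(S)=t^{|S|}(1-t)^{N-|S|}$.

**The population loss.** A *query* is a triple $c=(S,x_S,i)$ with $i\notin S$. Its exact head is $p_c=P_i(\cdot\mid x_S)$, and its learned head $q_c$ is any distribution on $\Sigma$. Put

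$$w_k=\frac1{\binom Nk(N-k)},\qquad w(c)=w_{|S|}P(x_S),\qquad D(q)=\sum_{c:\,w(c)>0}w(c)\,\mathrm{KL}(p_c\|q_c). \tag{2}$$

This is the excess of the usual masked variational objective, normalized as in Anonymous (2026). The beta integral gives

$$w_{|S|}=\int_0^1\frac{\mu_t(S)}{1-t}\,dt. \tag{3}$$

We also adopt that paper's execution interface.

**Definition 1 (Policy).** In each round, a policy uses its history and a private seed to select a batch of masked positions. Their values are then drawn independently from the heads at the current context and are never changed. The class $\Pi_K$ contains the policies that always finish within $K$ rounds. The output law, averaged over the seed, is $Q_q^\pi$.

**The minimax quantity.** Define

$$\mathcal E_P(K,B)=\sup_{D(q)\le B}\ \inf_{\pi\in\Pi_K}\mathrm{TV}(P,Q_q^\pi),\qquad B_K^*(P,\varepsilon)=\sup\{B\ge0:\mathcal E_P(K,B)\le\varepsilon\},$$

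with $\sup\varnothing=0$. The policy in the infimum may know both $P$ and $q$.

**Forced runs.** The run *forced by* $x$ follows the policy but copies each selected value from $x$. Let $S_j$ and $I_j$ be the mask and batch of round $j$ in the run forced by $X\sim P$. Write $\mathrm{TC}$ for total correlation, the KL divergence from a joint law to the product of its marginals. The factorization error is

$$\mathrm{Fact}(\pi)=\mathbb E\sum_j\mathrm{TC}\big(P_{I_j}(\cdot\mid X_{S_j})\big).$$

The standard decomposition (Ben-Hamu et al., 2025; Lavenant & Zanella, 2025), proved in Appendix A, is

$$\mathrm{KL}(P\|Q_q^\pi)\le\sum_c\Pr(\text{the forced run uses }c)\,\mathrm{KL}(p_c\|q_c)+\mathrm{Fact}(\pi). \tag{4}$$

## 3 Planned batches with exactly random masks

### 3.1 Warm-up: one pair

Give a pair a uniform variable $V\in(0,1)$ and a random orientation. At time $t$, show its first endpoint if $V\le1-(1-t)^2$, and show both if $V\le t^2$. At every fixed time, the endpoints are visible independently with probability $t$. Yet a step from $t$ to $t'$ never reveals them together, provided

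$$t'^2+(1-t)^2\le1. \tag{5}$$

Constant-size steps satisfy (5) at intermediate densities, however many pairs there are. The general construction must handle dependencies that overlap and change with the context.

### 3.2 The decoy schedule

**Definition 2 (Grouping rule).** A grouping rule of size $m$ receives a time $t$, disjoint sets $W$ of *marked positions* and $F$ of *anchors*, and the anchor values $x_F$. It returns an ordered partition $(G_1,\dots,G_b)$ of $W$ with $|G_v|\le m$.

The rule should put dependent positions in the same or consecutive groups. Some marked positions will already be visible. We call these *decoys*, because the rule is not told which they are.

**The time grid.** Fix $\rho\in(0,1/4]$, $\delta\in(0,1]$ and $\eta\in(0,\delta/3]$. Set

$$r(t)=\min\Big\{\frac t2,\frac{1-t}2,\rho\Big\},\qquad\theta_0=\frac\delta{16m},\qquad u(t)=\int_{1/2}^t\frac{ds}{\theta_0r(s)}. \tag{6}$$

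Draw $U$ uniformly from $[0,1]$. Let $t_j=u^{-1}(j+U)$ for $|j|\le J$, where $J=\lceil|u(\eta/N)|\rceil+1$. The first round reveals a set with law $\mu_{t_{-J}}$. One *inner round* follows for each step of the grid. The last round reveals everything that remains.

**An inner round.** To go from $t$ to $t'$ at mask $S$, put $r=r(t)$ and $\theta=(t'-t)/r$.

1. Independently mark each visible position with probability $r/t$ and each masked position with probability $r/(1-t)$. Apply the grouping rule to the marked set $W$ and the anchors $F=S\setminus W$.
2. If $G_v$ has $g$ members, of which $k$ are visible, set
$$f_v=(1+\theta)^k(1-\theta)^{g-k}-1,\qquad \psi_v=\int_0^\theta(1+s)^k(1-s)^{g-k-1}\,ds. \tag{7}$$
Put $f_{b+1}=0$.
3. Draw independent signs $\sigma_1,\dots,\sigma_{b+1}$ with $\Pr(\sigma_v=1)=(1+f_v)/2$.
4. In each group with $(\sigma_v,\sigma_{v+1})=(-1,1)$, independently select at most one masked member. Each masked member is the selected one with probability $4\psi_v/(1-f_v)$. The selected positions form the batch.

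To measure the quality of a rule, independently make each position marked with probability $2r(t)$, an anchor with probability $t-r(t)$, and neither otherwise. Draw $X\sim P$ independently. Let $\Phi(t)$ be the expected total correlation between the vectors $X_{G_1},\dots,X_{G_b}$, conditional on $(W,F,X_F)$.

**Theorem 3 (Training-law schedule).** *For every grouping rule of size $m$, the decoy schedule is a policy with*

$$K=O\Big(\frac m\delta\Big(\frac1\rho+\log\frac N\eta\Big)\Big)$$

*rounds. For every $x\in\Sigma^N$, its run forced by $x$ has the following properties.*

*(a) Given $U$, the mask at each grid time $t_j$ has law exactly $\mu_{t_j}$.*

*(b) An inner batch contains at most one position of each group and never meets two consecutive groups.*

*(c) For all $S$ and $i\notin S$, position $i$ is drawn at mask $S$ with probability at most $(1+\delta)w_{|S|}$.*

*For every target $P$ and all heads $q$,*

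$$\mathrm{KL}(P\|Q_q^\pi)\le(1+\delta)D(q)+\mathrm{Fact}(\pi),\qquad \mathrm{Fact}(\pi)\le K\sup_t\Phi(t)+2\eta\log|\Sigma|. \tag{8}$$

The rule may be heuristic and value-dependent. A poor rule can increase the factorization error, but it cannot invalidate the prediction-error bound. The coefficient of $D$ cannot be below one: for a product target and context-independent heads, every policy has KL error exactly $D$.

### 3.3 Locally dependent targets

Call a graph on $[N]$ a *$\xi$-dependency graph* for $P$ if $I(X_i;X_A\mid X_F)\le\xi$ whenever $\{i\},A,F$ are disjoint and $A$ contains no neighbor of $i$.

**Corollary 4 (Serial accuracy at small depth).** *Let $\varepsilon,\delta\in(0,1]$ and $\Lambda=\log\frac{8N\log|\Sigma|}{\varepsilon\delta}$. For each class below, one value-independent schedule satisfies (1) for all targets in the class and all heads.*

*(a) First-order Markov chains with arbitrary, possibly time-varying transitions: $K=O(\Lambda^2/\delta)$.*

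*(b) Targets with a given $\frac{\varepsilon}{2N}$-dependency graph of maximum degree $\Delta\ge1$: $K=O((\Delta\Lambda+\Lambda^2)/\delta)$.*

*(c) Targets for which joining positions at distance at most $\ell\ge1$ gives an $\frac{\varepsilon}{2N}$-dependency graph: $K=O((\ell+\Lambda^2)/\delta)$.*

Part (a) needs no mixing assumption. Part (c) covers the *conditionally mixing* sources of Sheriff (2026), which include hidden Markov sources with a two-sided Doeblin kernel. For such a source, revealing positions beyond distance $\ell$ changes any exact head by at most $C_0e^{-\ell/\tau}$ in expected TV. At fixed $C_0$, we obtain $O((\tau\Lambda+\Lambda^2)/\delta)$ rounds. Sheriff's $O(\tau\log(N|\Sigma|/\varepsilon))$ bound requires training under the decoding schedule.

## 4 Technical Overview

### 4.1 Upper bound: changing the coupling

**Decoys make the groups uninformative.** Given $W$ and $F$, the marked positions are visible according to independent fair bits. The partition does not depend on these bits. It therefore suffices, for each fixed partition, to turn them into independent bits with mean $(1+\theta)/2$.

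**One new position per group is enough.** When $\theta m$ is small, the old and new laws on a group differ by a small flow along upward edges of its Boolean cube. The quantity $\psi_v$ gives that flow. The signs prevent consecutive groups from moving together, and their effects on the joint law cancel one at a time.

**A random grid recovers the loss.** The offset $U$ turns the sum over rounds into the integral (3). This explains why the coefficient of $D$ does not grow with $K$.

### 4.2 Lower bounds: paths through typical masks

We choose a family of *typical* masks that has overwhelming probability under every $\mu_t$. The heads are exact on this family and corrupted elsewhere, at negligible loss. An accurate policy must then travel from the empty mask to the full mask essentially through typical masks, without drawing many dependent positions together. We bound the length of such a path deterministically. The final tests use only the output, so they apply to randomized adaptive policies.

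## 5 Small loss can force additional depth

The noisy-pair target $P_n$ has $N=2n$ coordinates. Each of its independent pairs consists of a fair bit and a copy flipped with probability $1/4$. For the coherent exchangeable models of Anonymous (2026), loss $n^{-\gamma}$ permits a fixed number of rounds. With arbitrary heads, even a stretched-exponentially small loss does not.

**Theorem 5 (Noisy pairs).** *Fix $\gamma\in(0,1)$ and suppose $\exp(-n^{1-\gamma})\le B_n\le n^{-\gamma}$. There is a constant $C_\gamma$ such that*

$$\mathcal E_{P_n}(K_n,B_n)\longrightarrow\begin{cases}0&\text{if }K_n\ge2\log_2\log n+C_\gamma,\\1&\text{if }K_n\le2\log_2\log n-C_\gamma.\end{cases}$$

The next result shows that Corollary 4(a) is optimal up to a factor $\log\log N$. With exact heads, bisection samples every Markov chain in $\lceil\log_2(N+1)\rceil$ rounds.

**Theorem 6 (Markov chains).** *For every sufficiently large power of two $N$, there is a Markov chain $P$ over $2N+1$ symbols such that*

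$$\mathcal E_P\big(K,e^{-N^{1/12}}\big)\ge1-\frac1N\qquad\text{for all }K\le\frac{\log^2N}{100\log\log N}.$$

A shallow exact sampler cannot replace the structural assumptions of Corollary 4.

**Theorem 7 (From two rounds to nearly linear depth).** *Let $1\le L\le n/8$ be integers and $N=n(L+1)$. There is a target $P$ over $n+1$ symbols that exact heads sample exactly in two rounds, and for which*

$$\mathcal E_P\big(K,N^32^{-L}\big)\ge1-\frac1N-\exp\Big(\frac12-\frac n{32K}\Big).$$

Taking $L=\Theta(\log N)$ gives $\Omega(N/\log N)$ rounds at any fixed inverse-polynomial loss.

## 6 The critical budget of an arbitrary target

A *run* records all batches and their values. Let $p^\pi$ be the law of the run under exact heads, restricted to runs whose output lies in the support of $P$.

An *$\varepsilon$-certificate* for $\pi$ is a measure $\nu\le p^\pi$ with mass at least $1-\varepsilon$ and output marginal at most $P$. Such a measure exists exactly when $\pi$ has TV error at most $\varepsilon$ with exact heads. Define the *coverage ratio*

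$$C_K(P,\varepsilon)=\min_{\pi\in\Pi_K,\ \nu}\ \max_{c:\,w(c)>0}\frac{\nu(\text{the run uses }c)}{w(c)},$$

where $\nu$ ranges over $\varepsilon$-certificates for $\pi$. It is infinite if no certificate exists.

**Theorem 8 (Budget and coverage).** *Suppose $\Sigma$ contains a symbol $\bot$ that $P$ never uses. For all $K$ and $\varepsilon\in(0,1)$,*

$$\frac{\varepsilon^3}{64\,C_K(P,\varepsilon/2)}\le B_K^*(P,\varepsilon)\le\frac{\varepsilon}{C_K(P,\varepsilon)}. \tag{9}$$

*The left inequality does not need $\bot$ and is attained by one policy for all heads.*

The constants do not depend on $P$, $N$ or $K$. Thus, after doubling the error tolerance, a planner that never inspects the heads tolerates the same loss as a fully informed planner, up to a constant depending on that tolerance.

## 7 Related work and discussion

**Sampling guarantees and schedules.** Li & Cai (2025), Lavenant & Zanella (2025), Chen et al. (2026) and Zhao & Cai (2026) analyze random-order batches through global measures of dependence. The last of these also randomizes batch sizes. Wen et al. (2026) show that small random-mask error does not guarantee accuracy for their anchor schedule. Theorem 3 supplies schedules for which it does. Anari et al. (2025) obtain $\widetilde O(\sqrt N)$ rounds for general targets through a larger interface, with many queries per round and rejection.

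**Training–inference mismatch.** Shih et al. (2022), Peng et al. (2025) and Kim et al. (2026) adapt training to the decoder. We keep training fixed and adapt the decoder. Theorem 7 shows that this cannot always succeed. It combines the hardness of permutations (see Wen et al., 2026) with additive hiding, a device also used in the sample-complexity example of Kim et al.

**Sources of the techniques.** The warm-up is a quantile coupling. Constrained monotone couplings with exact marginals also arise in Poisson thinning (Angel et al., 2011; Holroyd et al., 2011). Breaking a sparse graph into small random components follows Beck (1991). Oracles that err on atypical inputs appear in continuous-diffusion lower bounds (Xun & Price, 2026; Kou & Wang, 2026). Coverage is analogous to concentrability in reinforcement learning (Munos, 2003), and our minimax step resembles the proof of the hard-core lemma (Impagliazzo, 1995).

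**Scope and limitations.** The schedule needs a suitable grouping rule. For sequences, a bound on the dependence range suffices. We do not claim that natural language satisfies Corollary 4, and we have neither optimized constants nor run experiments. The lower bounds concern Definition 1, which excludes revision and head correction. The $\log\log N$ gap for Markov chains remains open, as does removing the factor $\Lambda$ from $\Delta\Lambda$ for general graphs.

## A Loss identities and elementary comparisons

**Proof of (4).** Fix the seed. Each $x$ then has a unique run, along which

$$P(x)=\prod_jP(x_{I_j}\mid x_{S_j}),\qquad Q(x)=\prod_j\prod_{i\in I_j}q_{(S_j,x_{S_j},i)}(x_i).$$

Reaching a given history is the event $X_{S_j}=x_{S_j}$. The conditional expected log ratio of round $j$ is therefore the KL divergence from $P_{I_j}(\cdot\mid x_{S_j})$ to the product of the learned heads. This equals its total correlation plus the sum of the head divergences. Sum over rounds and use convexity of KL to average over the seed. □

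**Lemma 9 (End rounds).** *Suppose that, for every forcing vector, the first batch has law $\mu_t$ and the mask before the last round has law $\mu_{t'}$, where $t,1-t'\le\eta/N$. These two rounds draw $i$ at mask $S$ with probability at most $2\eta w_{|S|}$. They contribute at most $2\eta\log|\Sigma|$ to $\mathrm{Fact}$.*

*Proof.* The first round draws $i$ at the empty mask with probability $t\le\eta w_0$. For $|S|=k<N$, Markov's inequality gives

$$\mu_{t'}(S)=\frac{\Pr\{\mathrm{Bin}(N,1-t')=N-k\}}{\binom Nk}\le\eta w_k.$$

Each of the two batches has expected size at most $\eta$. A batch $I$ has total correlation at most $|I|\log|\Sigma|$. □

**Lemma 10 (Corrupting rare masks).** *Let $\mathcal A$ be a family of masks. If $q$ is exact outside $\mathcal A$ and $\mathrm{KL}(p_c\|q_c)\le M$ on $\mathcal A$, then $D(q)\le M(N+1)\sup_t\mu_t(\mathcal A)$.*

*Proof.* The queries at a proper mask $S$ have total weight $1/\binom N{|S|}=(N+1)\int_0^1\mu_t(S)\,dt$. Sum over $S\in\mathcal A$. □

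## B Proof of Theorem 3

### B.1 The grid and the selection probabilities

For $s\le1/2$, we have $1/r(s)\le1/\rho+2/s$. Hence

$$|u(\eta/N)|\le\theta_0^{-1}\big(1/(2\rho)+2\log(N/\eta)\big),$$

which bounds $K=2J+2$ as claimed. The choice of $J$ and the symmetry of $r$ give $t_{-J},1-t_J\le\eta/N$.

The function $r$ is $\frac12$-Lipschitz, and $dt/du=\theta_0r(t)$. Thus $\log r$ is $\frac{\theta_0}2$-Lipschitz as a function of $u$. In every inner round,

$$\theta\le\theta_0e^{\theta_0/2}\le2\theta_0,\qquad \theta m\le1/8. \tag{10}$$

By (7), $|f_v|\le e^{\theta m}-1<1$ and $0\le\psi_v\le\theta e^{\theta(m-1)}$ whenever $G_v$ has a masked member. The probabilities in step 4 sum, within a group, to at most

$$\frac{4m\theta e^{\theta m}}{2-e^{\theta m}}\le\frac{e^{1/8}}{2(2-e^{1/8})}<1.$$

The policy is therefore well defined. Property (b) holds because consecutive groups cannot both have sign pattern $(-1,1)$.

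### B.2 Exact mask laws

Fix $x$ and $U$, and suppose inductively that $S\sim\mu_t$. After marking, the positions independently fall into four classes:

| Anchor | Marked, visible | Marked, masked | Unmarked, masked |
|---|---|---|---|
| $t-r$ | $r$ | $r$ | $1-t-r$ |

Condition on $(W,F)$. This fixes the partition, and the sets $S\cap G_v$ are independent and uniform. Regard $f_v$ as a function on subsets of $G_v$. Then $1+f_v$ is the density, relative to the uniform law, of independent inclusion with probability $(1+\theta)/2$. In particular, $f_v$ has mean zero.

It follows that the signs are independent and fair. Given the signs, the sets $S\cap G_v$ are independent with densities $1+\sigma_vf_v$.

Consider a group of size $g$ with pattern $(-1,1)$, and write $\psi(k)$ for the integral in (7). Its density before selection is $1-f_v$. Step 4 thus moves density $4\psi(k)$ along every upward edge leaving a $k$-element subset. The net change at a $k$-element subset is

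$$4\big[k\psi(k-1)-(g-k)\psi(k)\big]=4\int_0^\theta\frac d{ds}\big[(1+s)^k(1-s)^{g-k}\big]\,ds=4f_v. \tag{11}$$

Its new density is $1+3f_v$. Groups with other sign patterns do not change. Given the signs, the new joint density on $W$ is therefore

$$\prod_{v=1}^b\Big(1+f_v+(1-\sigma_v)\sigma_{v+1}f_v\Big). \tag{12}$$

Only the last factor contains $\sigma_{b+1}$, and averaging over that sign replaces the factor by $1+f_b$. Averaging successively over $\sigma_b,\dots,\sigma_2$ leaves $\prod_v(1+f_v)$.

So, given $(W,F)$, the marked positions are now independently visible with probability $(1+\theta)/2$, whatever the partition was. Averaging over $(W,F)$ makes all positions independently visible with probability

$$t-r+r(1+\theta)=t'.$$

This proves (a).

### B.3 Comparison with the training weights

Given $S$ and $W$, a masked member of $G_v$ is selected with probability

$$\frac{1-f_v}2\cdot\frac{1+f_{v+1}}2\cdot\frac{4\psi_v}{1-f_v}=(1+f_{v+1})\psi_v\le\theta e^{\theta(2m-1)}\le\theta_0e^{\delta/4},$$

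using (10). A masked position is marked with probability $r(t)/(1-t)$. By (a), the probability that an inner round draws $i$ at mask $S$ is at most

$$e^{\delta/4}\sum_j\mathbb E_U\Big[\mu_{t_j}(S)\frac{\theta_0r(t_j)}{1-t_j}\Big]\le e^{\delta/4}\int_0^1\frac{\mu_t(S)}{1-t}\,dt=e^{\delta/4}w_{|S|}. \tag{13}$$

Here the variables $j+U$ are uniform on disjoint unit intervals, and $dt=\theta_0r(t)\,du$. Lemma 9 adds at most $2\eta w_{|S|}$. Since $e^{\delta/4}\le1+\delta/3$ and $\eta\le\delta/3$, this proves (c). The first inequality in (8) follows from (4).

### B.4 Factorization error

Now force the run by $X\sim P$. In an inner round with mask $S$ and batch $I$, condition on $(U,W,F,X_F)$. By (a) and the construction, $X$ has law $P(\cdot\mid X_F)$ and is independent of $(S,I)$. Fix these two sets as well. Put $T=S\cap W$, $T_v=T\cap G_v$ and $I_v=I\cap G_v$.

Because $|I_v|\le1$, the expected batch total correlation is

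$$\begin{aligned}\sum_vH(X_{I_v}\mid X_T)-H(X_I\mid X_T)&\le\sum_vH(X_{I_v}\mid X_{T_v})-H(X_I\mid X_T)\\&=\mathrm{TC}\big((X_{I_v\cup T_v})_v\big)-\mathrm{TC}\big((X_{T_v})_v\big)\\&\le\mathrm{TC}\big((X_{G_v})_v\big).\end{aligned}$$

The last step uses data processing and nonnegativity. Averaging bounds the round's cost by $\sup_t\Phi(t)$. Lemma 9 handles the two end rounds. □

## C Proof of Corollary 4

Take $\eta=\varepsilon\delta/(8\log|\Sigma|)$, so that $\log(N/\eta)=\Lambda$ and the end rounds cost at most $\varepsilon/4$. Let $m=\lceil C\Lambda\rceil$ for a large absolute constant $C$. We may assume $\Delta,\ell\le N$. In each case below, cut any group with more than $m$ members into pieces of size at most $m$. Call this event an *overflow*.

**Markov chains.** Take $\rho=1/4$ and group the marked positions that lie in the same gap between anchors. Marks have probability $2r$, while anchors have probability $t-r\ge r$. An overflow requires a marked position followed by $m$ more marks before the next anchor. Its probability is at most $N(2/3)^m$. Without overflow, any two batch positions are separated by a visible position. The Markov property then makes the batch conditionally independent.

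**Graphs.** Take $\rho=1/(4e\Delta)$ and use the connected components of the subgraph induced by $W$. There are at most $N(e\Delta)^m$ connected $m$-element sets, and each is fully marked with probability at most $(2\rho)^m$. Overflow thus has probability at most $N2^{-m}$. Without overflow, the batch is an independent set of the graph.

**Sequences.** Take $\rho=\min\{1/4,m/(12\ell)\}$. Divide $[N]$ into consecutive blocks of length $\ell$, with a possibly shorter last block. The groups are their nonempty intersections with $W$, ordered from left to right. Overflow has probability at most $N(2e\rho\ell/m)^m\le N2^{-m}$. Without overflow, Theorem 3(b) puts a whole block between any two batch positions. The batch is again an independent set.

**Summing the errors.** These schedules are independent of $X$. In the last two cases, the chain rule bounds the expected total correlation of an independent set $I$ by $|I|\varepsilon/(2N)$. Rounds without overflow therefore cost at most $\varepsilon/2$ in total.

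Overflow rounds cost at most $KN^2(2/3)^m\log|\Sigma|$. Since $K=O(m(N+\Lambda)/\delta)$, this is at most $\varepsilon/4$ for large $C$. Hence $\mathrm{Fact}\le\varepsilon$. Substituting the values of $m$ and $\rho$ into Theorem 3 gives the three round counts. □

**Conditional mixing.** Fano's inequality, applied to an optimal coupling, shows that two laws at TV distance $d$ have entropies within $d\log|\Sigma|+2\sqrt d$. By concavity, expected head influence $\kappa=C_0e^{-\ell/\tau}$ gives a dependency graph with $\xi=\kappa\log|\Sigma|+2\sqrt\kappa$. Thus $\ell=O(1+\tau(\Lambda+\log C_0))$ suffices in part (c).

## D Proof of Theorem 5

### D.1 Upper bound

Use the coupling of Section 3.1 independently on all pairs. Parametrize time by $z=\log(t/(1-t))$. Let $Z$ be the power of two in $(\frac\gamma8\log n,\frac\gamma4\log n]$, and put $M=\lceil24/\gamma\rceil$. Take the grid

$$0,\ \pm1,\ \pm2,\ \pm4,\dots,\pm Z,\ \pm2Z,\ \pm3Z,\dots,\pm MZ,$$

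shifted by a uniform element of $[-\frac12,\frac12]$. With the two end rounds, this uses $2\log_2\log n+O_\gamma(1)$ rounds. Since $MZ\ge3\log n$, Lemma 9 applies with $\eta=O(n^{-2})$.

For consecutive grid points $z<z'$, write $a=e^z$ and $\lambda=e^{z'-z}$. Condition (5) is equivalent to

$$\lambda^2a\le2+a+4\lambda a+2\lambda a^2.$$

Every step satisfies $z'-z=1$, or $z'\le z/2+1/4$, or $z'\le2z+1/2$. These imply $\lambda\le4$, $\lambda^2a\le2$, and $\lambda\le2a$, respectively. Each implies (5), so inner rounds have no factorization error.

Given the mask, an endpoint of an untouched pair is selected with probability at most $(t'-t)/(1-t)$. The missing endpoint of a half-visible pair is selected with probability $(t'^2-t^2)/(2t(1-t))$. Since $(t'-t)/(1-t)\le t'$, both probabilities are at most $t(t'/t)^2\le te^{2Z}$.

The shifted grid points are uniform on disjoint unit intervals, and $t\,dz=dt/(1-t)$. As in (13), inner rounds draw $i$ at $S$ with probability at most $e^{2Z}w_{|S|}\le n^{\gamma/2}w_{|S|}$. Equation (4) gives

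$$\mathrm{KL}(P_n\|Q_q^\pi)\le(n^{\gamma/2}+o(1))B_n+o(1)\longrightarrow0.$$

Pinsker's inequality finishes the upper bound.

### D.2 Lower bound

Put $\kappa=n^{-\gamma/3}$. For a mask, let $a_0$ and $a_2$ be the fractions of pairs with zero and two visible endpoints. Call the mask typical if, for some parameter $t\in[0,1]$,

$$|a_0-(1-t)^2|\le\kappa,\qquad|a_2-t^2|\le\kappa.$$

Fix one such parameter for each typical mask, using $0$ and $1$ for the empty and full masks. Let the heads be exact at typical masks and $\mathrm{Ber}(7/8)$ elsewhere. Hoeffding's inequality and Lemma 10 give $D\le O(n)e^{-2n\kappa^2}\le B_n$ for large $n$.

For a run, let $V$ count coordinates drawn at atypical masks. Let $Y$ count pairs whose endpoints are drawn together at a typical mask.

**Short runs have large $V$ or $Y$.** Suppose $V\le\kappa n$ and $Y\le2\kappa n$. Consider successive typical masks along the run, with parameters $t,t'$. At most $V+Y$ pairs are untouched in the first and complete in the second. Hence

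$$t'^2+(1-t)^2\le1+5\kappa. \tag{14}$$

For $s=\max\{t,5\kappa\}$, this gives $s'/3\le\sqrt{s/3}$. After $j$ such steps from the empty mask, the parameter is at most $3(5\kappa/3)^{2^{-j}}$. It therefore stays below $1/2$ for the first $\log_2\log n-O_\gamma(1)$ steps.

Inequality (14) is symmetric under $(t,t')\mapsto(1-t',1-t)$. The parameter thus also exceeds $1/2$ during the last $\log_2\log n-O_\gamma(1)$ steps. For large enough $C_\gamma$, every run with at most $2\log_2\log n-C_\gamma$ rounds must have $V>\kappa n$ or $Y>2\kappa n$.

**An output test.** Expose each batch one pair at a time, in at most $2n$ steps overall. Track the conditional expectations under $P_n$ of the number of ones and the number of mismatched pairs, given the exposed values. They start at $n$ and $n/4$, end at the output counts, and have bounded increments.

The first process has zero drift under exact heads, including when both endpoints are drawn together. Under corrupted heads, its drift is $9/16$ for a first endpoint, at least $1/8$ for a second endpoint, and $3/4$ for both. Its total drift is at least $V/8$.

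The second process has drift $1/4$ when exact heads draw both endpoints, and zero at other exact steps. Each corrupted step has drift at least $-1/4$. Its total drift is at least $(Y-V)/4$.

By Azuma's inequality, both martingale parts have absolute value at most $\kappa n/16$ with probability $1-e^{-\Omega(\kappa^2n)}$. On this event, a short run outputs at least $n+\kappa n/16$ ones or at least $n/4+\kappa n/16$ mismatches. Under $P_n$, that output event has probability $e^{-\Omega(\kappa^2n)}$. Since $\kappa^2n\to\infty$, the TV error tends to one uniformly over policies. □

## E Proofs of Theorems 6 and 7

Both targets leave one symbol $\bot$ unused. At typical masks, use exact heads. At atypical masks, use

$$q_c=\frac1Np_c+\Big(1-\frac1N\Big)\mathbf 1_\bot, \tag{15}$$

where $\mathbf 1_\bot$ is the point mass. This head has KL error $\log N$. Call a context *valid* if it has positive target probability. Heads at invalid contexts are arbitrary, since the output is then already outside the support.

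### E.1 The Markov chain

Give each dyadic interval of $[N]$ an independent fair bit. Let $X_i$ list the bits of the intervals containing $i$, which requires $2N$ symbols. Given $X_i$, the past depends only on intervals wholly to the left of $i$, and the future only on intervals wholly to its right. Thus $X$ is a Markov chain.

Put $\kappa=N^{-1/8}$. For $h\in\{0,1\}$, let $p_h(t,\ell)=\Pr\{\mathrm{Bin}(\ell,t)\le h\}$. Call a mask typical if some $t$ has the following property. For both values of $h$ and every power of two $\ell\le N^{2/3}$, the fraction of length-$\ell$ dyadic intervals with at most $h$ visible positions is within $\kappa$ of $p_h(t,\ell)$. Assign parameters as in Appendix D.2.

Each scale has at least $N^{1/3}$ intervals. By Hoeffding's inequality, atypical masks have $\mu_t$-probability $O(\log N)e^{-2N^{1/12}}$. Lemma 10 gives $D\le e^{-N^{1/12}}$ for large $N$.

Call a round *bad* in either of two cases:

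- It draws a nonempty batch at an atypical mask.
- At a typical mask and one of the scales $\ell$, it draws at least two positions in each of more than $\kappa N/\ell$ previously empty intervals.

A bad round preserves validity with probability at most $1/N$. In the first case, this follows from (15). In the second, each such interval receives two independent fair copies of its bit. All copies agree with probability at most $2^{-\kappa N^{1/3}}\le1/N$. By conditioning on the first bad round, it suffices to show that every short run contains one.

In a run without bad rounds, all masks are typical, and consecutive parameters satisfy

$$p_0(t,\ell)\le p_1(t',\ell)+3\kappa \tag{16}$$

at every scale. Put $s=\max\{-\log(1-t),N^{-1/2}\}$, and define $s'$ in the same way from $t'$. Suppose $s\le1/2$. Choose a power of two $\ell$ with

$$g=s\ell\in[\tfrac1{20}\log N,\tfrac1{10}\log N].$$

For large $N$, we have $1\le\ell\le N^{2/3}$ and $p_0(t,\ell)\ge e^{-g}\ge6\kappa$. Thus (16) gives $p_1(t',\ell)\ge e^{-g}/2$.

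Let $\alpha=40\log\log N/\log N\le1$ and $y=(1+\alpha)s\le1$. Then

$$p_1(1-e^{-y},\ell)=e^{-y\ell}\big(1+\ell(e^y-1)\big)\le e^{-g}\,\frac{1+4g}{\log^2N}<\frac{e^{-g}}2.$$

Since $p_1$ is nonincreasing in its first argument, $s'\le(1+\alpha)s$. The run starts at $s=N^{-1/2}$ and must pass $1/2$. This takes at least $\alpha^{-1}\log(\sqrt N/2)$ rounds, which exceeds $\log^2N/(100\log\log N)$ for large $N$. □

### E.2 The two-round target

For each $j\in[n]$, draw $L$ independent uniform *shares* in $\mathbb Z/j\mathbb Z$, and call their sum the $j$th *digit*. Fix a bijection from the $n!$ digit vectors to the permutations of $\{0,\dots,n-1\}$. The target lists the $nL$ shares and the $n$ *entries* of the resulting permutation. Exact heads sample it by revealing all shares and then all entries.

Call a mask typical if no digit has all its shares visible, or if at least $n/4$ entries are visible. For $t\le1/2$, atypical masks have probability at most $n2^{-L}$. For $t\ge1/2$, they have probability at most $e^{-n/8}\le2^{-L}$. Lemma 10 gives $D\le N^32^{-L}$. By (15), the probability of drawing at an atypical mask and still producing a valid output is at most $1/N$.

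Call a round *early* if it starts with fewer than $n/4$ visible entries. At a typical valid context in an early round, every digit has a missing share. The permutation is therefore uniform subject to its visible entries. If the round draws $d$ entries, they are distinct with probability at most $e^{-d(d-1)/(2n)}$.

Multiply $\exp\big(\sum_{\text{early}}d(d-1)/(2n)\big)$ by the indicator that the context is valid and no atypical draw has occurred. The resulting process is a nonnegative supermartingale starting at one.

The early rounds draw between $n/4$ and $n$ entries in total. By Cauchy–Schwarz,

$$\sum_{\text{early}}d(d-1)\ge\frac{n^2}{16K}-n.$$

A valid output without atypical draws thus has probability at most $\exp(\frac12-\frac n{32K})$. Testing membership in the support of $P$ proves the theorem. □

## F Proof of Theorem 8

The measures $p^\pi$ form the convex hull of those of finitely many deterministic policies. Hence the set of all $\varepsilon$-certificates, over $\pi\in\Pi_K$, is convex and compact. For a function $h$ on queries and a run $\omega$, write $h(\omega)$ for its sum over the queries used by $\omega$.

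**Coverage is sufficient.** Let $\nu$ be an $\varepsilon/2$-certificate for $\pi$ with coverage ratio $C$, and let $D(q)\le B$ with $B>0$. At contexts of zero target probability, set $p_c=q_c$. Put $h(c)=\mathrm{KL}(p_c\|q_c)$. Then $\sum_\omega\nu(\omega)h(\omega)\le CB$, so $\nu\{h>\lambda\}\le CB/\lambda$ for every $\lambda>0$.

Order the draws within each batch. Define a hybrid execution that uses $q$ while the accumulated value of $h$, including the current query, is at most $\lambda$. Afterwards it uses exact heads. By the chain rule, the KL divergence from the exact run law to the hybrid law is at most $\lambda$. Their TV distance is at most $\sqrt{\lambda/2}$.

On runs with $h(\omega)\le\lambda$, the hybrid law equals the run law $q^\pi$ under the learned heads. Since $\nu\le p^\pi$ and its output marginal is at most $P$,

$$1-\mathrm{TV}(P,Q_q^\pi)\ge\sum_\omega\min\{\nu(\omega),q^\pi(\omega)\}\ge1-\frac\varepsilon2-\frac{CB}\lambda-\sqrt{\frac\lambda2}.$$

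Taking $\lambda=(CB)^{2/3}$ bounds the error by $\varepsilon/2+2(CB)^{1/3}$. This is at most $\varepsilon$ when $B=\varepsilon^3/(64C)$.

**Coverage is necessary.** Suppose $B>0$ and $\mathcal E_P(K,B)\le\varepsilon$. Let $h\ge0$ be any function on positive-weight queries with $\sum_cw(c)h(c)\le B$. The heads

$$q_c=e^{-h(c)}p_c+(1-e^{-h(c)})\mathbf 1_\bot$$

have loss $\sum_cw(c)h(c)\le B$. Some $\pi\in\Pi_K$ therefore has error at most $\varepsilon$, the infimum being attained by compactness.

On runs with output in the support of $P$, its run law is $e^{-h(\omega)}p^\pi(\omega)$. Scale this measure down separately at each output until its output marginal is $\min\{P,Q_q^\pi\}$. The result is an $\varepsilon$-certificate $\nu\le e^{-h}p^\pi$. Since $he^{-h}\le1-e^{-h}$,

$$\sum_\omega\nu(\omega)h(\omega)\le\sum_\omega p^\pi(\omega)\big(1-e^{-h(\omega)}\big)\le1-\sum_\omega\nu(\omega)\le\varepsilon.$$

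The left side is bilinear in $(\nu,h)$, and both variables range over compact convex sets. By the minimax theorem, one certificate satisfies this inequality for every admissible $h$. Taking $h$ equal to $B/w(c)$ at a single query $c$ and zero elsewhere gives

$$\nu(\text{the run uses }c)\le\frac\varepsilon B\,w(c).$$

Hence $C_K(P,\varepsilon)\le\varepsilon/B$, which proves the right inequality in (9). □
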